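# POLYNOMIALLY MANY SUPREMA SUFFICE FOR TAIL PROBABILITIES OF HOMOGENEOUS GAUSSIAN RANDOM FIELDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many evaluations of the supremum of a Gaussian field are needed to compute the probability that it exceeds a level $b\ge1$. For every continuous, centered, unit variance field whose law is invariant under a compact transitive group, we show that a standard splitting algorithm gives an unbiased estimate with relative error $\varepsilon$, at fixed confidence, after $O(b^6\varepsilon^{-2})$ evaluations. The constant is absolute. It does not depend on the size or dimension of the parameter space, the length of the Karhunen-Loève expansion, or the regularity of the paths, and the algorithm does not use the covariance. For continuous stationary fields on $R^d$ with a negative definite quadratic trend, the bound is $O(d(b+d)^6\varepsilon^{-2})$. If invariance is weakened to constant variance, any algorithm that sees only suprema needs $e^{cb^2}$ of them in the worst case. The cost of an individual evaluation is not included in these counts.

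## 1 INTRODUCTION

Let $f$ be a centered, continuous Gaussian random field with unit variance on a parameter space $T$, and let $M$ be its supremum. The quantities of interest are

$$w(b)=P(M>b)\qquad\text{and}\qquad E(\Gamma(f)\mid M>b), \tag{1}$$

where $b$ is large and $\Gamma$ is a bounded functional. Crude Monte Carlo needs about $1/w(b)$ replications of $M$ to estimate them.

Two remedies were proposed in (Adler, Blanchet, and Liu 2008). The first is a mixture with one component for each point of a finite set $T$. The second inflates the variance of the $n$ coefficients in a finite Karhunen-Loève expansion. It only requires that one can compute the supremum of a given realization, but its relative variance is bounded by a multiple of $b^{2n}$.

Later work developed the first idea. For Hölder fields on $T\subset R^d$, (Adler, Blanchet, and Liu 2012) obtained a cost polynomial in $b$, with degree proportional to $d$. Under a regularly varying local expansion of the correlation, (Li and Liu 2015) obtained a cost bounded in $b$, using a number of points that is exponential in $d$. These bounds give little when the parameter space is large, as it is in the following settings.

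- Combinatorial testing, where $T$ may be the set of all perfect matchings of a complete bipartite graph (Addario-Berry et al. 2010).
- Multivariate analysis, where extreme eigenvalues and tensor norms are maxima over spheres, Grassmannians and their products.
- Mean field spin glasses, where the ground state energy is a maximum over a hypercube or a high dimensional sphere.

In each of these, a group acts transitively on $T$ and preserves the law of the field. We show that this property alone makes the rare-event problem no harder, up to a fixed power of $b$, than ordinary simulation of $M$.

**The unit of cost.** We count evaluations of the supremum, so one unit is essentially the work of one crude replication. This separates the difficulty caused by rarity from that of maximization. When maximization takes polynomial time, our bounds give polynomial time algorithms. For fields with infinite expansions, exact evaluation is an idealization. For regular fields in low dimension the method of (Li and Liu 2015), which also accounts for discretization, remains preferable.

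Our contributions are the following. Firstly, on a compact homogeneous space, $Cb^6/(\delta\varepsilon^2)$ evaluations give an unbiased estimate of $w(b)$ with relative error $\varepsilon$ and confidence $1-\delta$, where $C$ is absolute. The same run estimates conditional expectations and produces an approximate conditional sample. Secondly, for stationary fields on $R^d$ with a negative definite quadratic trend, the same holds with $d(b+d)^6$ in place of $b^6$. This yields a bound of order $C^db^6$ at high levels for every continuous stationary field on a box, provided suprema with a quadratic trend can be evaluated. Thirdly, we show that constant variance cannot replace homogeneity.

In the compact case the algorithm is not new. It is fixed-level subset simulation (Au and Beck 2001, Cérou et al. 2012) with the preconditioned Crank-Nicolson kernel (Cotter et al. 2013). The difficulty is that this kernel may mix exponentially slowly on $\{M>b\}$, which has a mode for each possible location of the maximum. Bounds for sequential Monte Carlo that need only mixing within modes are given in (Mathews and Schmidler 2024) and (Lee and Santana-Gijzen 2024). They grow with the number of modes, and here the modes are indexed by $T$. The idea that symmetry between modes helps tempering methods appears in (Madras and Zheng 2003).

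Our argument rests on the observation that a homogeneous field, viewed from the location of its maximum, has a log-concave law, and that $\{M>b\}$ is convex in these coordinates. The change of variables is the one behind the tube formula (Weyl 1939) and the formula of (Azaïs and Wschebor 2008) for the density of the maximum. A related log-concavity result, for the location of the maximum of Brownian motion with parabolic drift, is in (Balabdaoui and Wellner 2014). For a finite group one could also apply a log-concave integration algorithm (Lovász and Vempala 2006) to a single mode, at a cost that grows with the length of the expansion.

Section 2 describes the setting and the algorithm, and Section 3 recalls the inequalities that we use. Section 4 analyzes fields with finite expansions. Section 5 removes that restriction and states the main result, Theorem 9, with its consequences and limitations. Section 6 gives examples.

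## 2 SPLITTING AND EFFICIENT RARE-EVENT SIMULATION

Throughout, $f$ is centered, has unit variance and is almost surely continuous. Its law is denoted by $\gamma$.

**Definition 1** *We consider two homogeneous settings.*

*(H1) A compact group $G$ acts continuously and transitively on a compact metric space $T$ and preserves the law of $f$. For a path $x$, put $M(x)=\sup_T x(t)$.*

*(H2) The field $f$ is stationary on $R^d$. For a path $x$, put $M(x)=\sup_{R^d}\,(x(t)-|t|^2/2)$.*

Any negative definite quadratic trend reduces to (H2) by a linear change of parameter. In both settings we write $w(a)=P(M(f)>a)$.

**Definition 2** *A call generates an independent copy of $f$, forms a linear combination of it with a stored path, translates the result in setting (H2), and evaluates $M$. An estimate has $\varepsilon$-$\delta$ accuracy if its relative error exceeds $\varepsilon$ with probability at most $\delta$.*

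Fix $b\ge1$. Let $(B,\kappa)=(b,1)$ under (H1) and $(B,\kappa)=(33(b+d),d)$ under (H2). Put

$$m=\lceil B^2\rceil,\quad \lambda=1/B,\quad \rho=\sqrt{1-\lambda^2},\quad s=\lceil 420\,\alpha^{-2}\kappa B^2\rceil, \tag{2}$$

where $\alpha=1/180$. Under (H2) also put $h=\sqrt{\lambda/d}$. No attempt is made to optimize constants. Let $A_0$ be the whole path space, and set

$$A_k=\{M>kb/m\}\quad(1\le k\le m),\qquad w_k=\gamma(A_k).$$

From a path $x$ we propose

$$Y=\rho x+\lambda\xi\ \ \text{under (H1)},\qquad Y=(\rho x+\lambda\xi)(\cdot+h\eta)\ \ \text{under (H2)},$$

where $\xi\sim\gamma$ and $\eta\sim N(0,I_d)$ are independent. Call this kernel $Q$. If $x\sim\gamma$, then $(x,Y)$ is exchangeable, as one sees by comparing covariances given $\eta$ and using the symmetry of $\eta$. Let $K_k$ be the kernel on $A_k$ that moves to $Y$ if $Y\in A_k$ and otherwise stays at $x$. It is reversible for the restriction of $\gamma$ to $A_k$.

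The algorithm starts with $N$ independent copies of $f$, called particles, and with $\hat w_0=1$. For $k=1,\dots,m$ it does the following.

1. Keep the particles that lie in $A_k$. If there are $N_k$ of them, set $\hat w_k=\hat w_{k-1}N_k/N$. Let $\mu_k$ be the measure that gives each of them mass $\hat w_{k-1}/N$.
2. If $N_k=0$, stop and set all later $\hat w_j$ and $\mu_j$ to zero. Otherwise, if $k<m$, create $N$ new particles independently, each by choosing a survivor uniformly and applying $s$ steps of $K_k$.

This uses at most $Nms$ calls. The estimate of $w(b)$ is $\hat w_m=\mu_m(1)$.

We use the usual martingale description of such particle systems (Del Moral 2004). Let $\mathcal F_k$ be the history up to the construction of $\mu_k$. Put $\mu_0=\gamma$, let $K_0$ be the identity, and define $P_ku=I_{A_k}K_k^s(I_{A_{k+1}}u)$. Given $\mathcal F_k$, the new particles are independent with law $(\mu_k/\hat w_k)K_k^s$. Hence, for bounded $u$,

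$$E(\mu_{k+1}(u)\mid\mathcal F_k)=\mu_k(P_ku),\qquad Var(\mu_{k+1}(u)\mid\mathcal F_k)\le\frac{\hat w_k}{N}\,\mu_k(P_k(u^2)). \tag{3}$$

Since $\int P_ku\,d\gamma=\int_{A_{k+1}}u\,d\gamma$, induction gives

$$E\mu_k(u)=\int_{A_k}u\,d\gamma. \tag{4}$$

In particular, $\hat w_m$ is unbiased.

## 3 INEQUALITIES FOR GAUSSIAN AND LOG-CONCAVE MEASURES

Write $\varphi$ for the standard normal density and $\Psi$ for its tail, so that $x\le\varphi(x)/\Psi(x)\le x+1$ for $x\ge0$. The first result that we need is from (Borell 1975) and (Tsirelson, Ibragimov, and Sudakov 1976).

**Theorem 3 (Borell-TIS)** *Let $X$ be a 1-Lipschitz function of a standard Gaussian vector, or the almost surely finite supremum of a separable Gaussian field with variances at most one. For $x\ge0$ we have $P(X>EX+x)\le e^{-x^2/2}$. Moreover, $P(X>a)\le\Psi(\beta)$ implies $P(X>a+x)\le\Psi(\beta+x)$.*

The second combines results of (Prékopa 1973) and (Brascamp and Lieb 1976). Log-concave functions are allowed to vanish outside a convex set.

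**Theorem 4** *Marginals of log-concave functions are log-concave. If $H$ is positive definite, $J$ is log-concave and $\nu(dz)=e^{-\langle Hz,z\rangle/2}J(z)\,dz$, then every bounded smooth $F$ satisfies*

$$\inf_c\int(F-c)^2d\nu\le\int\langle H^{-1}\nabla F,\nabla F\rangle\,d\nu.$$

We also use that the determinant is log-concave and increasing on positive semidefinite matrices. Finally, the unit sphere of $R^n$ has an $\epsilon$-net with at most $(1+2/\epsilon)^n$ points, and a cap $\{u:\langle u,v\rangle\ge c\}$ with $0\le c\le1/2$ has normalized area at most $e^{-nc^2/2}$ (Ball 1997).

## 4 HOMOGENEOUS FIELDS WITH FINITE KARHUNEN-LOÈVE EXPANSIONS

In this section a path $f_x$ is identified with its coefficient vector $x\in R^n$, and $\gamma$ is standard Gaussian measure. For a unit vector $v$, we assume the following forms.

- Under (H1), $G$ is a compact group of orthogonal matrices and $M(x)=\max_{u\in Gv}\langle x,u\rangle$.
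- Under (H2), $f_x(t)=\langle U_tx,v\rangle$, where $U_t=\exp(\sum_it_i\Lambda_i)$ and the $\Lambda_i$ are commuting skew-symmetric matrices. This covers all stationary fields with finitely supported spectral measure.

In both cases $M$ is convex and 1-Lipschitz. Under (H2), let $\tau(x)$ be a measurably chosen maximizer of $f_x(t)-|t|^2/2$. Under (H1) there is no trend, and we put $\tau=0$. A function is *admissible* if it is bounded and measurable and, under (H1), also $G$-invariant. The indicators of the $A_k$ are admissible, and $Q$ and the $P_k$ preserve admissibility.

**The field viewed from its maximum.** We begin with the change of variables.

**Lemma 5** *There are a subspace $V$ containing $v$, a linear map $D$ on $V$ with $Dv=0$, and a log-concave function $J$ on $V$, nondecreasing in the direction $v$, with the following properties. Let $\nu(dz)=e^{-|z|^2/2}J(z)dz$. Under (H1) let $\Theta z=z$ and $D=0$, and under (H2) let $\Theta z=U_{-Dz}z$. Then*

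$$\int g\,d\gamma=\int g(\Theta z)\,\nu(dz)\qquad\text{for all admissible }g, \tag{5}$$

*and, for $\nu$-almost every $z$,*

$$\tau(\Theta z)=Dz,\qquad M(\Theta z)=\langle z,v\rangle-|Dz|^2/2. \tag{6}$$

*Proof.* Assume (H1). The orbit $O=Gv$ is a compact submanifold of the unit sphere, possibly of dimension zero. For $u\in O$, let $W_u$ be the convex cone of those $z$ for which $u$ maximizes $\langle z,\cdot\rangle$ on $O$. It lies in the normal space of $O$ at $u$.

For $z$ in that normal space, let $S_u(z)$ be the Hessian at $u$ of $\langle z,\cdot\rangle$ on $O$. This is the shape operator, so it is linear in $z$. It is negative semidefinite for $z\in W_u$, and $S_u(u)=-I$.

The map $(u,z)\mapsto z$ on the normal bundle has Jacobian $|\det S_u(z)|$, an empty determinant being one. Since $M$ is differentiable almost everywhere, almost every point of $R^n$ lies in exactly one $W_u$. The area formula gives

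$$\int g\,d\gamma=(2\pi)^{-n/2}\int_O\int_{W_u}g(z)\det(-S_u(z))\,e^{-|z|^2/2}\,dz\,du.$$

For invariant $g$ the inner integral does not depend on $u$. Take $V$ to be the normal space at $v$, and $J$ a suitable multiple of $I_{W_v}\det(-S_v)$. This function is log-concave. It is nondecreasing in the direction $v$ because $v\in W_v$ and $-S_v(v)=I$.

Now assume (H2). Take $V=R^n$ and

$$Dz=\nabla f_z(0)=(\langle\Lambda_iz,v\rangle)_i,\qquad S(z)=\nabla^2f_z(0)=(\langle\Lambda_i\Lambda_jz,v\rangle)_{ij}.$$

The set

$$W=\{z:\ f_z(t)\le f_z(0)+\langle Dz,t\rangle+|t|^2/2\ \text{ for all }t\}$$

is convex, and $I-S(z)$ is positive semidefinite on it. A point $t$ is a maximizer for $x$ if and only if $z=U_tx$ satisfies $Dz=t$ and $z\in W$. Thus the preimages of $x$ under $\Theta:W\to R^n$ correspond to its maximizers.

If $M$ is differentiable at $x$, every maximizer satisfies $U_t^{\top}v=\nabla M(x)$. Hence $t_i=\langle\Lambda_ix,\nabla M(x)\rangle$, and the maximizer is unique.

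The derivative of $\Theta$ is $U_{-Dz}(I_n-L_zD)$, where $L_z$ has columns $\Lambda_jz$. Its determinant is $\det(I_d-DL_z)=\det(I-S(z))$. As $|\Theta z|=|z|$, the area formula gives (5) and (6) with $J=(2\pi)^{-n/2}I_W\det(I-S)$, which is log-concave. Finally, $Dv=0$, $f_v(t)\le f_v(0)$ and $S(v)$ is negative semidefinite. So $J$ is nondecreasing in the direction $v$. ∎

The expression for $M$ in (6) is concave in $z$. By Theorem 4, the function $a\mapsto w(a)$ is therefore log-concave.

**Survival and acceptance probabilities.** Under (H2) let $r^2=64(b+d)$ and $A_k^\circ=A_k\cap\{|\tau|\le r\}$. Under (H1) let $A_k^\circ=A_k$. In both cases $b+|\tau|^2/2\le B$ on $A_k^\circ$.

**Lemma 6** *The following bounds hold.*

*(a) $\gamma(A_k\setminus A_k^\circ)\le w_m^2/(8m)$ for all $k$.*

*(b) $w_{k+1}\ge w_k/15$ for $0\le k<m$.*

*(c) $Q(x,A_k)\ge\alpha$ for $k\ge1$ and $x\in A_k^\circ$.*

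*Proof.* (a) Only (H2) needs an argument. Evaluating the translated path at $\tau-t$ gives

$$M(U_tx)-M(x)\ge\langle\tau,t\rangle-|t|^2/2.$$

If $|\tau|>r$, some point $e$ of a fixed 1-net of the unit sphere of $R^d$ has $\langle\tau,e\rangle>r/2$. For $t=re/2$ the right side then exceeds $r^2/8$. For fixed $t$, the left side is 2-Lipschitz in $x$ and has mean zero. With $y=(b+d)^2\ge4$, Theorem 3 gives

$$\gamma(|\tau|>r)\le3^de^{-8y}\le e^{-7y}.$$

The claim follows because $w_m\ge\Psi(b)\ge e^{-y}$ and $8m\le8720\,y\le e^{5y}$.

(b) Let $\Delta=b/m\le1/B$. For $k=0$ we have $w_1\ge\Psi(1)>1/15$. For $k\ge1$, disintegrate $\nu$ along lines parallel to $v$. On each line $\tau=Dz$ is constant, and $\langle z,v\rangle$ has density $\varphi$ times a nondecreasing function.

On such a line, $A_k$ is the event $\langle z,v\rangle>\ell$, where $\ell=k\Delta+|\tau|^2/2$. If the line meets $A_k^\circ$, then $\ell+\Delta\le B$. The conditional probability of $A_{k+1}$ given $A_k$ on that line is thus at least

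$$\Psi(\ell+\Delta)/\Psi(\ell)\ge e^{-\Delta(B+1)}\ge e^{-2}.$$

By (a), $\gamma(A_k^\circ)\ge w_k/2$, and $e^{-2}/2>1/15$.

(c) Keep the notation $\ell$. The value of $f_x$ at the maximizer exceeds $\ell$, and $\rho\ell\ge\ell-\lambda^2B=\ell-\lambda$. Let $\zeta\sim N(0,1)$ be the value of $f_\xi$ at that point. Under (H1), we get $M(Y)\ge k\Delta+\lambda(\zeta-1)$. Under (H2), evaluating at $\tau-h\eta$ gives

$$M(Y)\ge k\Delta+\lambda(\zeta-1)+h\langle\tau,\eta\rangle-h^2|\eta|^2/2.$$

With probability at least $1/4$ we have both $\langle\tau,\eta\rangle\ge0$ and $|\eta|^2\le2d$. In that case $\zeta>2$ implies $Y\in A_k$. Since $\Psi(2)/4>\alpha$, the proof is complete. ∎

**Relaxation of admissible functions.** The kernel $K_k$ need not mix rapidly. For two independent coordinates, the stationary chain on $\{M>b\}$ passes from the first being larger to the second being larger with probability at most $\Psi(b)$ per step. The next lemma shows that such slow directions do not affect admissible functions.

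Write $\|\cdot\|$ for the norm of $L^2(\gamma)$, with functions on $A_k$ extended by zero, and let

$$\mathcal V_k(g)=\inf_c\int_{A_k}(g-c)^2d\gamma.$$

**Lemma 7** *If $k\ge1$ and $u$ is an admissible function on $A_k$, then*

$$\mathcal V_k(K_k^su)\le\frac{\|u\|^2}{30}+\frac{w_m^2\|u\|_\infty^2}{2m}.$$

*Proof.* Drop the index $k$. For admissible $g$ on $A$, let

$$e(x)=\int_A(g(y)-g(x))^2\,Q(x,dy),\qquad\mathcal E(g)=\langle g,(I-K)g\rangle=\frac12\int_Ae\,d\gamma.$$

Put $q(x)=Q(x,A)$ and $\tilde g=Q(I_Ag)/q$. The function $\tilde g$ is smooth and admissible on $R^n$, and $|\tilde g|\le\|g\|_\infty$. By Jensen's inequality and Lemma 6(c),

$$(\tilde g-g)^2\le e/\alpha\qquad\text{on }A^\circ. \tag{7}$$

Let $X=I_A(Y)(g(Y)-\tilde g(x))$, where $Y\sim Q(x,\cdot)$. Then $EX^2\le e(x)$, because $\tilde g(x)$ is the mean of $g(Y)$ given $Y\in A$. Differentiating the Gaussian density gives

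$$\nabla\tilde g(x)=\frac{\rho}{\lambda q(x)}E(\xi X).$$

Under (H2), let $\partial\tilde g(x)$ be the gradient of $t\mapsto\tilde g(U_tx)$ at zero. Replacing $x$ by $U_tx$ has the same effect on the law of $Y$ as replacing $h\eta$ by $h\eta+t$. Therefore $\partial\tilde g(x)=E(\eta X)/(hq(x))$. By Bessel's inequality, on $A^\circ$,

$$|\nabla\tilde g|^2\le B^2e/\alpha^2,\qquad r^2|\partial\tilde g|^2\le2dB^2e/\alpha^2, \tag{8}$$

where the second bound uses $r^2\le2B$.

Now let $F=\tilde g\circ\Theta$. By (6), the set $A^\circ$ corresponds to a convex subset of $V$. Under (H1), Theorem 4 with $H=I$ and (5) give

$$\inf_c\int_{A^\circ}(\tilde g-c)^2d\gamma\le\int_{A^\circ}|\nabla\tilde g|^2d\gamma.$$

Under (H2), first multiply $\nu$ by $\exp(-|Dz|^2/(2r^2))$, which lies in $[1/2,1]$ on that convex set. Then apply Theorem 4 with $H=I+D^\top D/r^2$. We have $\nabla F=U_{Dz}\nabla\tilde g-D^\top\partial\tilde g$, with the derivatives of $\tilde g$ taken at $\Theta z$. For every vector $y$, Cauchy-Schwarz gives

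$$\langle\nabla F,y\rangle^2\le(|\nabla\tilde g|^2+r^2|\partial\tilde g|^2)\,\langle Hy,y\rangle.$$

Hence $\langle H^{-1}\nabla F,\nabla F\rangle\le|\nabla\tilde g|^2+r^2|\partial\tilde g|^2$. In both settings, (8) now yields

$$\inf_c\int_{A^\circ}(\tilde g-c)^2d\gamma\le6\kappa B^2\alpha^{-2}\int_Ae\,d\gamma.$$

The optimal $c$ satisfies $|c|\le\|g\|_\infty$. Using (7) on $A^\circ$ and Lemma 6(a) on $A\setminus A^\circ$, we obtain

$$\mathcal V(g)\le28\kappa B^2\alpha^{-2}\,\mathcal E(g)+\frac{w_m^2\|g\|_\infty^2}{2m}. \tag{9}$$

The operator $Q$ is positive semidefinite, being the square of the self-adjoint operator of the same form with $\sqrt\rho$, $\sqrt{1-\rho}$ and $h/\sqrt2$ in place of $\rho$, $\lambda$ and $h$. So $K=I_AQI_A+(1-q)$ has spectrum in $[0,1]$, and

$$\mathcal E(K^su)=\langle u,K^{2s}(I-K)u\rangle\le\|u\|^2/(2s).$$

Apply (9) to $g=K^su$ and use the value of $s$ in (2). ∎

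**The error of the estimator.** The error of splitting is governed by the success function of a particle, and this function is admissible. That observation leads to the following bound.

**Proposition 8** *For the fields of this section, every measurable $\Gamma$ with $|\Gamma|\le1$, and every $\varepsilon\in(0,1]$,*

$$P\Big(\Big|\mu_m(\Gamma)-\int_{A_m}\Gamma\,d\gamma\Big|>\varepsilon\,w(b)\Big)\le\frac{700\,m}{N\varepsilon^2}. \tag{10}$$

*Proof.* Let $R$ be the first $k$ with $\hat w_k>3w_k$, with $R=\infty$ if there is none. Given a bounded $u$ supported on $A_j$, put $u_j=u$ and $u_k=P_ku_{k+1}$ for $k<j$. All these functions have the same integral $\bar u=\int u\,d\gamma$.

By (3), $\mu_k(u_k)$ is a martingale that starts at $\bar u$. By (3), (4) and Lemma 6(b),

$$E\big(\mu_{j\wedge R}(u_{j\wedge R})-\bar u\big)^2\le\sum_{k<j}\frac{3w_k}{N}\|u_{k+1}\|^2\le\frac{45}{N}\sum_{k=1}^jw_k\|u_k\|^2. \tag{11}$$

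Suppose in addition that $u$ is admissible and $\|u\|_\infty\le1/w_m$. We have $\|u_k\|^2=\bar u^2/w_k+\mathcal V_k(u_k)$. Lemmas 6(b) and 7 therefore give, for $1\le k<j$,

$$w_k\|u_k\|^2\le\bar u^2+\tfrac12w_{k+1}\|u_{k+1}\|^2+\tfrac1{2m}.$$

Iterating,

$$w_k\|u_k\|^2\le2^{k-j}w_j\|u\|^2+2\bar u^2+1/m. \tag{12}$$

Apply this first with $j=m$ to $p=I_{A_m}/w_m$, and write $Z_k=\mu_k(p_k)$. We find $w_k\|p_k\|^2\le4$ and $E(Z_{m\wedge R}-1)^2\le180m/N$.

Next, for each $j\ge1$, take $u=I_{A_j}/w_j-p_j$. This function is admissible, with $\|u\|_\infty\le1/w_m$, $\bar u=0$ and $w_j\|u\|^2\le3$. By (12), the right side of (11) is at most $315/N$. On the event $\{R=j\}$, either $Z_j>2$ or $\mu_j(u)>1$. Chebyshev's inequality gives

$$P(R\le m)\le180m/N+315m/N.$$

Finally, take $u=\Gamma p$. It need not be admissible, but $|u_k|\le p_k$ pointwise, so the right side of (11) is at most $180m/N$. The probability in (10) is thus at most $495m/N+180m/(N\varepsilon^2)$. ∎

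## 5 GENERAL HOMOGENEOUS FIELDS

Neither (10) nor the parameters in (2) involve $n$, so we can pass to a limit. We first approximate $f$ in law, in a separable Banach space on which $M$ is continuous, by fields of the kind treated in Section 4.

Under (H1) we use $C(T)$. Take the Karhunen-Loève expansion with respect to the invariant probability measure on $T$. It converges uniformly almost surely (Adler and Taylor 2007, Theorem 3.1.2). The covariance operator commutes with $G$, so $G$ acts orthogonally on each eigenspace. A partial sum over complete eigenspaces therefore has the form $\langle Z,v(t)\rangle$ with $v(gt)=U_gv(t)$, for a continuous orthogonal representation $U$. Its variance is constant and tends to one. After normalization it has the required form.

Under (H2) we use the continuous paths with $x(t)/(1+|t|)\to0$, normed by $\sup|x(t)|/(1+|t|)$. Both $M$ and the translations are continuous on this space. For a continuous stationary Gaussian field $y$ and $p=2d+1$, summing over unit cubes gives

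$$E\sup_t\frac{|y(t)|^p}{(1+|t|)^{p/2}}\le c_d\,E\sup_{[0,1]^d}|y|^p<\infty. \tag{13}$$

So $f$ lies in the space. Applying (13) to the difference between $f$ and its convolution with a smooth, compactly supported mollifier shows that these convolutions converge to $f$.

A mollified field has a spectral measure with all moments finite. Push that measure forward by odd, finitely valued maps $\pi_l$ with $|\pi_l\omega|\le|\omega|$ and $\pi_l\omega\to\omega$. The covariances converge and the spectral moments stay bounded. Sobolev's inequality and (13), applied to the fields and their first derivatives, give tightness by the Arzelà-Ascoli theorem. A diagonal sequence, normalized to unit variance, is the required approximation.

In both settings the tail functions of the approximating suprema are log-concave, and they converge to $w$ at its continuity points. Since $w$ is monotone and positive, it is log-concave and hence continuous.

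By Skorokhod's representation, run the algorithm for $f$ and its approximations with almost surely convergent input paths and with the same auxiliary random variables. There are finitely many possible histories of acceptances and resampling choices. For each fixed history, every path to be tested is a combination of translates of independent inputs whose squared coefficients sum to one, so it has law $\gamma$. As $w$ is continuous, almost surely no tested value equals a level. The histories therefore eventually coincide.

For bounded continuous $\Gamma$, the outputs converge almost surely and their means converge. Fatou's lemma then gives (10) for $f$. By (4),

$$E|\mu_m(\Gamma)-\mu_m(\Gamma')|\le\int|\Gamma-\Gamma'|\,d\gamma,$$

so (10) extends to measurable $\Gamma$. We have reached the main result.

**Theorem 9** *Let $f$ be a centered, continuous, unit variance Gaussian field satisfying (H1) or (H2), and let $b\ge1$ and $\varepsilon,\delta\in(0,1)$. For every measurable $\Gamma$ with $|\Gamma|\le1$, the estimate $\mu_m(\Gamma)$ is unbiased for $E(\Gamma(f);M>b)$ and satisfies (10). In particular, with $N=\lceil700m/(\delta\varepsilon^2)\rceil$, the estimate $\hat w_m$ has $\varepsilon$-$\delta$ accuracy for $w(b)$, and the number of calls is at most*

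$$\frac{C\,b^6}{\delta\varepsilon^2}\quad\text{under (H1)},\qquad\frac{C\,d\,(b+d)^6}{\delta\varepsilon^2}\quad\text{under (H2)},$$

*where $C$ is an absolute constant. A uniformly chosen final survivor, or any fixed path if there is none, has a law within total variation distance $2\sqrt{700m/N}$ of the law of $f$ given $M>b$.*

*Proof.* Only the last assertion remains. Let $0\le\Gamma\le1$, and let $\bar\Gamma$ be the conditional mean of $\Gamma$ at the chosen path, given the run. Put $Z=\hat w_m/w(b)$. By (4), $EZ=1$ and $E(Z\bar\Gamma)=E(\Gamma(f)\mid M>b)$. Hence

$$|E\bar\Gamma-E(Z\bar\Gamma)|\le E(1-Z)_+\le\int_0^1\min\Big(1,\frac{700m}{Nx^2}\Big)dx\le2\sqrt{700m/N}.\qquad∎$$

The conditional expectation in (1) is estimated by $\mu_m(\Gamma)/\hat w_m$. Taking a median of independent runs replaces $1/\delta$ by $\log(2/\delta)$, at the price of unbiasedness. Theorem 3 gives $b\le EM+\sqrt{2\log(1/w(b))}$, so under (H1) the cost is $O(\varepsilon^{-2}\log^3(1/w(b)))$ at fixed confidence once $b\ge2EM$.

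Since $\Gamma$ need not be invariant, we can also treat parameter sets that have no symmetry of their own.

**Corollary 10** *Let $f$ be as in Theorem 9, and write $w_S(b)=P(\sup_Sf>b)$.*

*(a) Under (H1), suppose that $L$ images of a compact set $S$ under elements of $G$ cover $T$. Then $\varepsilon$-$\delta$ accuracy for $w_S(b)$ takes at most $CL^2b^6/(\delta\varepsilon^2)$ calls.*

*(b) Let $f$ be stationary on $R^d$ and $S=[-1,1]^d$. Suppose that $b$ is at least $2$, $\sqrt d$ and twice the median of $\sup_Sf$. Then $\varepsilon$-$\delta$ accuracy for $w_S(b)$ takes at most $C^db^6/(\delta\varepsilon^2)$ calls, each of which maximizes $x(t)-|t|^2/(2b)$ over $R^d$.*

*In both cases $C$ is absolute, the estimate is unbiased, and one further maximization over $S$ is needed for each final survivor.*

*Proof.* Take $\Gamma(x)=I(\sup_Sx>b)$. For (a), note that $w(b)\le Lw_S(b)$ and use (10) with $\varepsilon/L$.

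For (b), let $M=\sup(f(t)-|t|^2/(2b))$ and $b'=b-d/(2b)\ge1$. The event $\{\sup_Sf>b\}$ is contained in $\{M>b'\}$. By Theorem 9 at level $b'$, it suffices to prove $P(M>b')\le10^dw_S(b)$.

Theorem 3 gives $w_S(b)\le\Psi(b/2)$, and then $w_S(b+x)\le w_S(b)e^{-bx/2}$ for $x\ge0$. For negative $x$ we use that $w_S/\Psi$ is nondecreasing, as in (Chernozhukov, Chetverikov, and Kato 2015). Indeed, consider finitely many distinct unit variance variables. Given the residuals after regression on one of them, the event that it is the largest is increasing in its value. Their maximum thus has density $\varphi$ times a nondecreasing function, and monotone convergence extends the conclusion to $S$. Together these facts give

$$w_S(b+x)\le w_S(b)\exp(d/2-bx/2),\qquad x\ge-d/(2b).$$

The cubes $S+2j$, $j\in Z^d$, cover $R^d$, and $|t|\ge|j|$ on $S+2j$. Therefore

$$P(M>b')\le\sum_jw_S\Big(b+\frac{|j|^2-d}{2b}\Big)\le w_S(b)\big(e^{3/4}(1+2\sqrt\pi)\big)^d\le10^dw_S(b).\qquad∎$$

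A call in part (b) may be considerably more expensive than a maximization over $S$. What is gained is a polynomial bound with no assumption on the modulus of continuity.

We close the section by showing that constant variance is not enough. The construction hides a spherical cap, a familiar device in oracle lower bounds for convex bodies; compare (Brieden et al. 2001).

**Proposition 11** *Let $n\ge80$ be even and $b=30\sqrt n$. Consider the fields $f(t)=\langle Z,t\rangle$, where $Z\sim N(0,I_n)$ and $T$ is a compact subset of the unit sphere. Suppose that a randomized algorithm learns about $T$ only by evaluating $\max_T\langle x,t\rangle$ at no more than $q$ adaptively chosen points $x$. If, for every $T$, its relative error is at most $1/3$ with probability at least $3/4$, then $q\ge e^{n/30}/2$.*

*Proof.* Let $T_0$ be a 1-net with at most $3^n$ points, so that $\max_{T_0}\langle x,t\rangle\ge|x|/2$. Let $T_v$ be the union of $T_0$ with the cap of angular radius $\pi/12$ around $v$.

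The tail probability for $T_0$ is at most $3^ne^{-b^2/2}$. The cap has normalized area at least $9^{-n}$, as a $1/4$-net shows. So the tail probability for $T_v$ is at least

$$9^{-n}P(|Z|>b)\ge9^{-n}e^{-b^2/2}\frac{(b^2/2)^{n/2-1}}{(n/2-1)!}\ge9^{-n}30^{n-2}e^{-b^2/2}.$$

This is at least three times the bound for $T_0$. When run with the same random input, the algorithm must therefore give different outputs for $T_0$ and $T_v$ with probability at least $1/2$.

A query has the same answer for both sets unless it lies within angle $5\pi/12$ of $v$. Choose $v$ uniformly. The queries made for $T_0$ do not depend on $v$, and the probability that one of them is this close to $v$ is at most $qe^{-n/30}$. ∎

## 6 EXAMPLES

The following examples convert calls into operations. We report no numerical experiments.

**Example 12** *Let $Z_{ij}$, $1\le i,j\le k$, be independent standard Gaussian variables, and let $f(\pi)=k^{-1/2}\sum_iZ_{i\pi(i)}$ for permutations $\pi$.*

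Here (H1) holds, and a call solves an assignment problem in $O(k^3)$ operations. The tail of the optimal assignment is therefore computed to $\varepsilon$-$\delta$ accuracy in $O(k^3b^6/(\delta\varepsilon^2))$ operations, counting arithmetic and the generation of Gaussian and uniform variables at unit cost. By comparison, the likelihood ratio of the mixture estimator in (Adler, Blanchet, and Liu 2008) involves $k!$ terms, and the bound for their variance inflation estimator has exponent $2k^2$.

**Example 13** *Let $Z$ be a $k\times k$ matrix of independent standard Gaussian variables, and let $f(\Pi)=j^{-1/2}\,\mathrm{tr}(Z\Pi)$ for orthogonal projections $\Pi$ of rank $j$.*

The supremum is $j^{-1/2}$ times the sum of the $j$ largest eigenvalues of $(Z+Z^\top)/2$. The parameter space has dimension $j(k-j)$. Theorem 9 requires $Cb^6/(\delta\varepsilon^2)$ eigenvalue computations, whatever the values of $j$ and $k$.

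**Example 14** *Let $f$ be a centered, continuous, unit variance stationary field on $R^d$ whose covariance vanishes outside $[-1,1]^d$, and let $S=[0,1]^d$.*

Periodizing the covariance with period 2 gives a homogeneous field on a torus that has the same law on $S$. The torus is covered by $2^d$ translates of $S$. By Corollary 10(a), $w_S(b)$ can be computed with $C8^db^6/(\delta\varepsilon^2)$ maximizations over unit cubes, however rough the paths are.

## REFERENCES

Addario-Berry, L., N. Broutin, L. Devroye, and G. Lugosi. 2010. On combinatorial testing problems. *Annals of Statistics* 38:3063–3092.

Adler, R. J., J. Blanchet, and J. Liu. 2008. Efficient simulation for tail probabilities of Gaussian random fields. In *Proceedings of the 2008 Winter Simulation Conference*.

Adler, R. J., J. Blanchet, and J. Liu. 2012. Efficient Monte Carlo for high excursions of Gaussian random fields. *Annals of Applied Probability* 22:1167–1214.

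Adler, R. J., and J. E. Taylor. 2007. *Random fields and geometry*. Springer.

Au, S.-K., and J. L. Beck. 2001. Estimation of small failure probabilities in high dimensions by subset simulation. *Probabilistic Engineering Mechanics* 16:263–277.

Azaïs, J.-M., and M. Wschebor. 2008. A general expression for the distribution of the maximum of a Gaussian field and the approximation of the tail. *Stochastic Processes and their Applications* 118:1190–1218.

Balabdaoui, F., and J. A. Wellner. 2014. Chernoff's density is log-concave. *Bernoulli* 20:231–244.

Ball, K. 1997. An elementary introduction to modern convex geometry. In *Flavors of geometry*. Cambridge University Press.

Borell, C. 1975. The Brunn-Minkowski inequality in Gauss space. *Inventiones Mathematicae* 30:207–216.

Brascamp, H. J., and E. H. Lieb. 1976. On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems. *Journal of Functional Analysis* 22:366–389.

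Brieden, A., P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits. 2001. Deterministic and randomized polynomial-time approximation of radii. *Mathematika* 48:63–105.

Cérou, F., P. Del Moral, T. Furon, and A. Guyader. 2012. Sequential Monte Carlo for rare event estimation. *Statistics and Computing* 22:795–808.

Chernozhukov, V., D. Chetverikov, and K. Kato. 2015. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields* 162:47–70.

Cotter, S. L., G. O. Roberts, A. M. Stuart, and D. White. 2013. MCMC methods for functions: Modifying old algorithms to make them faster. *Statistical Science* 28:424–446.

Del Moral, P. 2004. *Feynman-Kac formulae*. Springer.

Lee, H., and M. Santana-Gijzen. 2024. Convergence bounds for sequential Monte Carlo on multimodal distributions using soft decomposition. arXiv:2405.19553.

Li, X., and J. Liu. 2015. Rare-event simulation and efficient discretization for the supremum of Gaussian random fields. *Advances in Applied Probability* 47:787–816.

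Lovász, L., and S. Vempala. 2006. Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. In *Proceedings of the 47th IEEE Symposium on Foundations of Computer Science*.

Madras, N., and Z. Zheng. 2003. On the swapping algorithm. *Random Structures and Algorithms* 22:66–97.

Mathews, J., and S. C. Schmidler. 2024. Finite sample complexity of sequential Monte Carlo estimators on multimodal target distributions. *Annals of Applied Probability* 34.

Prékopa, A. 1973. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34:335–343.

Tsirelson, B., I. Ibragimov, and V. Sudakov. 1976. Norms of Gaussian sample functions. *Lecture Notes in Mathematics* 550:20–41.

Weyl, H. 1939. On the volume of tubes. *American Journal of Mathematics* 61:461–472.
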